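# Private Embeddings Without a Billboard: Tight Rates for Learning from the Long Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Private alternating least squares (DPALS) and related methods publish noisy item embeddings on a "billboard", from which each user fits her own embedding. DPALS performs best after rarely rated items are discarded. We ask whether this loss is forced by user-level joint differential privacy, or only by the decision to publish. For constant rank, arbitrary item popularities and a mild sparsity condition, we determine the minimax error of the user embeddings in both models, up to logarithmic factors. On a billboard, discarding the tail at an explicit cutoff is optimal. Without a billboard, a polynomial-time algorithm that adds its noise on the user side matches the *non-private* rate at constant $\varepsilon$. The gap can be exponential. If each user rates $\sqrt m$ of $m$ items, every billboard algorithm needs $\Omega(\sqrt m)$ users, while ours needs $\mathrm{polylog}(m)$. The improvement carries over to rating prediction.

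## 1. Introduction

Suppose that each of $n$ users rates item $j\in[m]$ with probability $p_j$, where $p_1\ge\dots\ge p_m>0$. The rating of user $i$ is a noisy copy of $M_{ij}=\langle u_i,v_j\rangle$, with $u_i,v_j\in\mathbb R^r$. We want to give every user her embedding $u_i$, up to a common rotation, and use it to predict her ratings.

The usual privacy requirement is *joint differential privacy* (Kearns et al., 2014): the outputs of all other users together should reveal little about any one user's ratings. The algorithms we know for this problem (McSherry & Mironov, 2009; Jain et al., 2018; Chien et al., 2021; Krichene et al., 2023) meet it in the same way. They release a differentially private description of the items, and each user combines it with her own ratings. This is the *billboard* model (Hsu et al., 2014).

Rare items are a known weakness of this design. Chien et al. (2021) found it useful to train DPALS on frequent items only, and at $\varepsilon=1$ their best MovieLens 10M model keeps 5% of the movies. Later work shifts privacy budget toward the tail (Krichene et al., 2023) or uses public item features (Curmei et al., 2023), but keeps the billboard. Yet alternating least squares treats users and items symmetrically, and joint privacy does not require publishing anything. So we ask:

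> Is the information in the discarded items lost to privacy, or only to the billboard?

Two quantities give the answer. Let $f$ be the largest index with $p_1+\dots+p_f\le(\varepsilon np_f)^2$, or $0$ if there is none. Put

$$B=\sum_{j\le f}p_j,\qquad L=L_\varepsilon=\sum_{j=1}^m p_j\min(1,\varepsilon^2np_j).\tag{1}$$

Our contributions are as follows.

**Tight rates in both models.** Under the assumptions of Section 2 and up to logarithmic factors, the minimax squared error per user is

$$\frac1{1+B}\ \text{ on a billboard},\qquad \frac1{1+B+L}\ \text{ under joint privacy}$$

(Theorems 2 and 6). Even without privacy, the error is $\Omega(1/(1+L_1))$. Since $L_\varepsilon\ge\varepsilon^2L_1$, joint privacy with constant $\varepsilon$ costs only logarithmic factors.

**An algorithm with noise on the user side.** Our algorithm alternates between users and items, but never releases or perturbs the item embeddings. It starts from a random point and is private on all inputs (Section 3).

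**An explanation of the frequent-item heuristic.** The billboard rate is attained by discarding all items after the $f$-th. No reweighting or other billboard algorithm improves on this by more than logarithmic factors.

**Better rating predictions.** For Zipf popularities $p_j=j^{-0.6}$, the optimal squared error on a fixed popular item is $\tilde\Theta(n^{-1/2})$ on a billboard and $\tilde\Theta(n^{-2/3})$ under joint privacy. At constant $\varepsilon$, each user can also obtain one held-out rating at the non-private rate (Section 4.1).

*Table 1. Users needed for small constant error when each user rates about $k$ uniformly random items, $\mathrm{polylog}(m)\le k\le\sqrt m$, $\varepsilon$ is constant and $\delta=1/\mathrm{poly}(m)$. The utility theorem for DPALS assumes $n=\tilde\Omega(m/\sqrt k)$.*

| Model | User embeddings | One held-out rating per user |
|---|---|---|
| Non-private | $\tilde\Theta(m/k^2)$ (Cai et al., 2021) | $\tilde\Theta(m/k)$ |
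| Billboard (this work) | $\tilde\Theta(m/k)$ | $\Omega(m/\sqrt k)$ |
| **Joint privacy (this work)** | $\tilde\Theta(m/k^2)$ | $\tilde\Theta(m/k)$ |

**Closest earlier work.** Aliakbarpour et al. (2024) separated joint from billboard privacy for *indexed* estimation and classification, where each user wants one privately chosen coordinate of a common mean. We build on their observation that individually noised answers can beat a noised table. The last column of Table 1 is a matrix analogue of their result.

Embeddings need further ideas, for two reasons. The table is latent and must be learned from the same noisy answers. Also, one user's influence on the others depends on their private ratings.

Without privacy, it is known that the short side of a wide matrix can be recovered before the long side (Feldman et al., 2015; Florescu & Perkins, 2016; Cai et al., 2021). We take diagonal deletion and iteration on fresh samples from that work. Our iteration is a form of the noisy power method (Hardt & Price, 2014).

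## 2. Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_r(\cdot)$ for the $r$-th singular value, and $\mathrm{clip}(x,c)$ for projection onto the ball of radius $c$. We take $n=2N$ even and set $k=\sum_jp_j$.

The parameters $r,\mu,\kappa$ below are constants. The symbols $\lesssim$ and $O(\cdot)$ hide factors depending only on them. Let $\Lambda=\lceil C_0\log(nm/\delta)\rceil$, where $C_0=C_0(r,\mu,\kappa)$ is large. The notation $\tilde O$ also hides a fixed power of $\Lambda$.

### 2.2 The Rating Model

**Assumption 1 (Incoherent factors).** The vectors $u_i,v_j$ are independent and have norm at most $\mu$. The $u_i$ are identically distributed with $\mathbb Eu_iu_i^\top=I$, and $\mathbb Ev_jv_j^\top\succeq I/\kappa$ with $\kappa\ge1$.

**Assumption 2 (Random observations).** The record of user $i$ is $(\omega_{ij},x_{ij})_{j\le m}$, where $x_{ij}=\omega_{ij}(M_{ij}+\xi_{ij})$. The variables $\omega_{ij}\sim\mathrm{Bernoulli}(p_j)$ and $\xi_{ij}\sim\mathcal N(0,1)$ are independent of each other and of the factors. The $p_j$ are public.

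**Assumption 3 (Sparsity).** We have $\varepsilon\in(0,1]$, $\delta\in(0,n^{-2}]$ and $\max(1,L)\le\varepsilon^2n$.

Given $\varepsilon^2n\ge1$, the last condition holds if $k\le\varepsilon^2n$. It also holds if two users share at most one item on average. Assumption 3 implies $B\le n$. Indeed, $B\le L$ if $\varepsilon^2np_f\ge1$, and otherwise $B\le\varepsilon^{-2}$.

The risks of embeddings $\hat u_i\in\mathbb R^r$ and of predictions for item $j$ are

$$\mathcal R=\mathbb E\min_{O^\top O=I}\frac1n\sum_i\|\hat u_i-Ou_i\|^2,\qquad \mathcal R_j=\frac1n\sum_i\mathbb E(\hat M_{ij}-M_{ij})^2.$$

### 2.3 Joint Differential Privacy and Billboards

Two random variables are $(\varepsilon,\delta)$-*close* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

An algorithm with one output per user is $(\varepsilon,\delta)$-*jointly private* if the following holds for every data set and every $i$. Replacing record $i$ by any other record, possibly empty, leaves the tuple of outputs of the other users $(\varepsilon,\delta)$-close.

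A *billboard algorithm* posts a message $\beta$ that stays $(\varepsilon,\delta)$-close under any such replacement. User $i$ computes her output from $\beta$, her record and independent coins. Every billboard algorithm is jointly private.

## 3. Alternating with Noise on Either Side

### 3.1 Algorithm

For intuition, suppose that each item has about $c$ raters and each user has $k\gg c$ ratings. A published item sum has signal $c$ and needs noise $\sqrt k/\varepsilon$. After a user averages $k$ such sums, her squared error is $1/(\varepsilon c)^2$, however large $k$ is.

Now keep the sums secret and perturb only the result that each user receives. One user overlaps with about $ck$ others, so noise $\sqrt{ck}/\varepsilon$ hides her, against a signal of $ck$. The squared error becomes $1/(\varepsilon^2ck)$.

Algorithm 1 implements both options, as the modes Publish and Relay. Define

$$s_j=\begin{cases}\mathbf 1\{j\le f\}&\text{(Publish)},\\ \min(1,\varepsilon^2np_j)&\text{(Relay)},\end{cases}\qquad a_j=\frac{s_j}{Np_j},\qquad S=\sum_jp_js_j.$$

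Thus $S=B$ or $S=L$, respectively. If $S<\Lambda^{C_1}$, for a large absolute constant $C_1$, all outputs are zero.

Otherwise, round $t\in[\Lambda]$ uses the items $I_t=\{j:s_j>0,\ j\equiv t\bmod\Lambda\}$. Their weight $S_t=\sum_{j\in I_t}p_js_j$ is within $1$ of $S/\Lambda$, because $p_js_j\le1$ is nonincreasing in $j$. The *senders* $P_t$ are the first $N$ users for odd $t$ and the last $N$ users for even $t$. Let

$$G^t_{il}=\frac1{S_t}\sum_{j\in I_t}a_jx_{ij}x_{lj}\quad\text{for }l\in P_t,\ i\ne l,$$

and let $G^t_{il}=0$ otherwise. Multiplication by $G^t$ is an item step followed by a user step. The remaining parameters are

$$\Gamma=2\mu,\quad\Gamma'=3\mu^5,\quad\gamma=\frac1{64\kappa},\quad\sigma=\frac{\Lambda^2}\varepsilon,\quad b=\frac{\Lambda^5\varepsilon^2}L,\quad\Delta=\frac{\Lambda^4\varepsilon}{\sqrt L}.$$

**Algorithm 1.**

1. Clip all ratings to $[-\Lambda,\Lambda]$. Draw public vectors $z_i\sim\mathcal N(0,I_\Lambda/\Lambda)$ and clip them to norm $\Gamma$.
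2. In Relay mode, run $\mathrm{Test}(G^1,\dots,G^\Lambda)$.
3. For $t=1,\dots,\Lambda$:
   - Obtain $y_1,\dots,y_n$ from $\mathrm{Relay}(G^t,z)$ or $\mathrm{Publish}_t(z)$.
   - Form $\frac1N\sum_{i\in P_{t+1}}\bar y_i\bar y_i^\top$, where $\bar y_i=\mathrm{clip}(y_i,\Gamma')$. Add symmetric Gaussian noise with entrywise standard deviation $2\sigma\Gamma'^2/N$. Project onto the PSD cone and post the result $H_t$.
   - Set $z_i\leftarrow\mathrm{clip}\big((H_t+\gamma^2I)^{-1/2}y_i,\Gamma\big)$.
4. Let $D\in\mathbb R^{r\times r}$ and $E\in\mathbb R^{\Lambda\times r}$ hold the top $r$ eigenvalues and eigenvectors of $H_\Lambda$. Output $\hat u_i=\mathrm{clip}(D^{-1/2}E^\top y_i,\mu)$, using the pseudoinverse if necessary.

**Procedure $\mathrm{Relay}(G,z)$.** Clip the entries of $G$ to $[-b,b]$, and then its columns to norm $2\Delta$, obtaining $\bar G$. Send to user $i$ alone
$$y_i=\sum_l\bar G_{il}z_l+\mathcal N\big(0,(8\sigma\Delta\Gamma)^2I\big).$$

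**Procedure $\mathrm{Publish}_t(z)$.** Let $q_l=\mathrm{clip}\big((a_jx_{lj})_{j\in I_t},\varepsilon\Lambda^2\big)$ for $l\in P_t$, and $q_l=0$ otherwise. For $j\in I_t$, post
$$\tilde W_j=\sum_lq_{lj}z_l+\mathcal N\big(0,(2\sigma\varepsilon\Lambda^2\Gamma)^2I\big).$$
User $i$ computes $y_i=S_t^{-1}\sum_{j\in I_t}x_{ij}(\tilde W_j-q_{ij}z_i)$.

**Procedure Test.** Clip the entries of the given matrices to $[-b,b]$. The *load* of user $l$ is the largest norm of column $l$ in any of them. Let $h\ge0$ be the least integer such that at most $h$ users have load above $\Delta+hb$. If $h+\mathrm{Lap}(4/\varepsilon)>\Lambda/\varepsilon$, stop and give everyone the output zero.

Column clipping alone does not obviously give privacy, because one user's record can change the clipping factors of many other columns. The test rules this out. It is an instance of propose-test-release (Dwork & Lei, 2009), modelled on the test for few high-degree nodes of Jain et al. (2024) and on the outlier scores of Brown et al. (2023).

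### 3.2 Computational Complexity

Let $n_j=\sum_i\omega_{ij}$. Publish mode takes time $\tilde O(n+m+\sum_jn_j)$. Relay mode enumerates the pairs of users who share an item, and takes time $\tilde O(n+m+\sum_jn_j^2)$.

### 3.3 Privacy Guarantee

**Theorem 1 (Privacy guarantee).** *On arbitrary data sets, Algorithm 1 is $(\varepsilon,\delta)$-jointly private. In Publish mode it is a billboard algorithm.*

The proof is in Appendix A.

## 4. Convergence Guarantee

**Theorem 2 (Utility guarantee).** *Under Assumptions 1–3, with probability at least $1-1/n$ there is an orthogonal matrix $O$ such that*
$$\max_i\|\hat u_i-Ou_i\|^2=\tilde O\Big(\frac1{1+S}\Big).$$
*Hence Publish mode has $\mathcal R=\tilde O(1/(1+B))$, and the mode with the larger $S$ has $\mathcal R=\tilde O(1/(1+B+L))$.*

**Remark 1.** Append any number of items, each with at most $c$ expected raters. By (1), the new value of $B$ is at most the larger of the old value and $(\varepsilon c)^2$. In contrast, $L$ is additive over items. Even items with far fewer than one expected rater help under joint privacy, if there are enough of them.

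**Remark 2.** For $p_j=k/m$, we have $1+B\asymp1+\min\{k,(\varepsilon nk/m)^2\}$ and $L=\min\{k,\varepsilon^2nk^2/m\}$. With Theorem 6, this gives the embedding column of Table 1. Taking $k=\sqrt m$ gives the exponential gap.

**Proof sketch.** With $z_l$ taken at the start of round $t$, define

$$Q_t=\frac1N\sum_{l\in P_t}u_lz_l^\top,\qquad \Sigma_t=\frac1{S_t}\sum_{j\in I_t}p_js_jv_jv_j^\top,\qquad C_t=\Sigma_tQ_t,$$
$$\hat\Sigma_t=\frac1N\sum_{l\in P_t}u_lu_l^\top,\qquad Y_t=\frac1N\sum_{i\in P_{t+1}}u_iy_i^\top.$$

We show that $\sigma_r(Q_t)$ starts at order $n^{-1/2}$ and doubles in each round until it reaches $1/2$. The sampling error in $Y_t$ is smaller than even the initial signal. The privacy noise can be larger, but it is Gaussian, so it cannot shrink the signal much. The next two lemmas make this precise. Appendix B gives the full proofs.

**Lemma 3.** *There is $\eta=\tilde O(S^{-1/2})$ such that, with high probability, in every round:*

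- *(a) $\|y_i-C_t^\top u_i\|\le\eta$ for all $i$.*
- *(b) $Y_t=\hat\Sigma_{t+1}C_t+F_t+\Xi_t$ with $\|F_t\|\le\eta/\sqrt n$. Given the factors, the data and the earlier rounds, $F_t$ is fixed and $\Xi_t$ has i.i.d. centered Gaussian columns.*
- *(c) $H_t$ is within $\eta$ of both $C_t^\top C_t$ and $Y_t^\top Y_t$.*

**Lemma 4.** *Let $X\in\mathbb R^{r\times\Lambda}$ be fixed, and let $\Xi$ have i.i.d. centered Gaussian columns with any covariance. Then $\sigma_r(X+\Xi)\ge\sigma_r(X)/2$ with probability $1-e^{-\Omega(\Lambda)}$.*

### 4.1 From Embeddings to Ratings

In the *held-out task*, record $i$ also contains a private query $j_i$. The queries are drawn independently of everything else, with $\Pr[j_i=j]=p_j/k$. User $i$ wants $M_{ij_i}$.

**Theorem 5 (Prediction guarantee).** *Under Assumptions 1–3, Algorithm 1 can be extended in either of the following ways without affecting Theorem 1.*

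- *(a) For a fixed public item $j$, in either mode,*
$$\mathcal R_j=\tilde O\Big(\frac1{1+S}+\frac1{np_j}+\frac1{(\varepsilon np_j)^2}\Big).$$
- *(b) For the held-out task, in Relay mode, with probability at least $1-1/n$ every user $i$ has squared error*
$$\tilde O\Big(\frac1{1+L}+\frac1{1+\varepsilon^2np_{j_i}}\Big).$$

## 5. Lower Bounds

**Theorem 6 (Lower bounds).** *Let $r\ge2$, and let all factors be uniform on the sphere of radius $\sqrt r$. Suppose that Assumptions 2 and 3 hold, and that $n$ and $m$ exceed a constant depending on $r$. Let $\mathcal R_*$ denote either $\mathcal R$ or $\mathcal R_j$ for any fixed $j$.*

- *(a) Every algorithm has $\mathcal R_*\gtrsim1/(1+L_1)$ and $\mathcal R_j\gtrsim1/(1+np_j)$. The bounds on $\mathcal R_j$ hold for each user separately.*
- *(b) Every jointly private algorithm has $\mathcal R_*\gtrsim1/\big((1+B+L)\log^2n\big)$.*
- *(c) Every billboard algorithm has $\mathcal R_*\gtrsim1/(1+B)$.*
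- *(d) If $p_j=k/m$ for all $j$, every billboard algorithm for the held-out task has mean squared error $\gtrsim\min\{1,m^2/(\varepsilon^2n^2k)\}$.*

This instance satisfies Assumption 1 with $\mu=\sqrt r$ and $\kappa=1$. So both risk bounds in Theorem 2 are minimax optimal up to logarithmic factors. For constant $\varepsilon$, Theorem 5(b) matches the non-private bound (a) item by item.

**Remark 3.** Let $p_j=j^{-a}$ with $1/2<a<1$. Take $m=n^2$, $\delta=n^{-2}$ and constant $\varepsilon$. Then $B\asymp n^{2(1-a)/(1+a)}$ and $L\asymp n^{(1-a)/a}$. For any fixed item, Theorems 5 and 6 give the optimal prediction errors $\tilde\Theta(1/B)$ on a billboard and $\tilde\Theta(1/L)$ under joint privacy. The tail therefore improves predictions on the head.

**Proof sketch.** Rotate $u_i$ together with the rare items that user $i$ rated. This preserves the prior and barely changes her own ratings of those items. The evidence about the angle lies in her frequent items and in the records of users who share a rare item with her.

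We bound the second source by a fingerprinting argument (Bun et al., 2014), in the score form of Cai et al. (2023). A billboard must serve all possible rating patterns, whereas a jointly private algorithm serves only the $n$ patterns that occur. This difference produces the term $L$. Appendix C gives the proof.

## 6. Conclusion

For learning user embeddings, dropping infrequent items is the right decision once the item embeddings are to be published. The loss comes from publication, and joint privacy by itself allows the non-private rate at constant $\varepsilon$.

The results assume constant rank, public popularities and the sparsity condition in Assumption 3. Relay mode needs a trusted curator and cannot serve new users without spending more privacy budget. We have not optimized the logarithmic factors or run experiments, so the size of the gain on benchmark data remains to be measured.

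## References

- Aliakbarpour, M., Bairaktari, K., Smith, A., Swanberg, M., and Ullman, J. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374, 2024.
- Brown, G., Hopkins, S., and Smith, A. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.
- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cai, C., Li, G., Chi, Y., Poor, H. V., and Chen, Y. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.
- Cai, T. T., Wang, Y., and Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
- Chien, S., Jain, P., Krichene, W., Rendle, S., Song, S., Thakurta, A., and Zhang, L. Private alternating least squares: Practical private matrix completion with tighter rates. ICML, 2021.
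- Curmei, M., Krichene, W., Zhang, L., and Sundararajan, M. Private matrix factorization with public item features. arXiv:2309.11516, 2023.
- Dwork, C. and Lei, J. Differential privacy and robust statistics. STOC, 2009.
- Feldman, V., Perkins, W., and Vempala, S. Subsampled power iteration: A unified algorithm for block models and planted CSP's. NeurIPS, 2015.
- Florescu, L. and Perkins, W. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.
- Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.
- Hsu, J., Huang, Z., Roth, A., Roughgarden, T., and Wu, Z. S. Private matchings and allocations. STOC, 2014.
- Jain, Palak, Smith, A., and Wagaman, C. Time-aware projections: Truly node-private graph statistics under continual observation. arXiv:2403.04630, 2024.
- Jain, Prateek, Thakkar, O., and Thakurta, A. Differentially private matrix completion revisited. ICML, 2018.
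- Kearns, M., Pai, M., Roth, A., and Ullman, J. Mechanism design in large games: Incentives and privacy. ITCS, 2014.
- Krichene, W., Jain, P., Song, S., Sundararajan, M., Thakurta, A., and Zhang, L. Multi-task differential privacy under distribution skew. ICML, 2023.
- McSherry, F. and Mironov, I. Differentially private recommender systems. KDD, 2009.
- Mironov, I. Rényi differential privacy. CSF, 2017.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A. Proof of Theorem 1

We use Rényi accounting (Mironov, 2017). Suppose that each of $T$ adaptive Gaussian releases has standard deviation at least $\sigma$ times the distance between its means on two data sets. Then the two transcripts are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-close, where $\rho=T/(2\sigma^2)$. With $T\le3\Lambda$ and our $\sigma$, they are $(\varepsilon/4,\delta)$-close.

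Fix two data sets that differ in record $i^*$, and condition on the initial vectors.

**Publish mode.** Given the posts so far, $y_l$ and $z_l$ depend only on record $l$. So the mean of $\tilde W$ changes by at most $2\varepsilon\Lambda^2\Gamma$ in Frobenius norm. The average that defines $H_t$ changes by at most $2\Gamma'^2/N$. The accounting applies, and every output is a function of the posts and the user's own record.

**Relay mode.** We use only two facts. The entry $G_{il}$ depends only on records $i$ and $l$. Also,
$$3\Lambda b\le\varepsilon\Delta,\tag{2}$$
which holds because $L\ge9\Lambda^4$.

For $l\ne i^*$, only one entry of column $l$ changes in each matrix, so the load of $l$ changes by at most $b$. Hence, if an integer $h$ meets the condition in Test on one data set, then $h+1$ meets it on the other. So $h$ has sensitivity $1$, and the test is $\varepsilon/4$-differentially private.

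Let $h_0=3\Lambda/\varepsilon$. If $h>h_0$ on either data set, then $h>2\Lambda/\varepsilon$ on both. Both runs then stop except with probability $e^{-\Lambda/4}\le\delta$, and the claim follows.

Otherwise, (2) gives $h_0b\le\Delta$. So on each data set, at most $h_0$ columns of any $G^t$ are rescaled.

Condition also on the noise vectors sent to $i^*$. Let the transcript consist of all $H_t$ and all $y_i$ with $i\ne i^*$. It determines $z_l$ for every $l\ne i^*$. In each round, the columns of $\bar G$ affect the mean of $(y_i)_{i\ne i^*}$ as follows.

- Column $i^*$ changes it by at most $4\Delta\Gamma$, whatever the two values of $z_{i^*}$ are.
- Any other column that is rescaled on neither data set changes only in row $i^*$, so it contributes nothing.
- At most $2h_0$ columns remain. Each contributes at most $2b\Gamma$, because projection onto a ball is 1-Lipschitz.

The total is at most $8\Delta\Gamma$. Given the $y_i$ with $i\ne i^*$, only one term in the average for $H_t$ can differ. So the accounting applies.

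The other users' outputs are functions of the transcript. Averaging over the conditioned noise and composing with the test shows that they are $(\varepsilon/2,\delta)$-close. ∎

This argument leaves room for one more test and one more Gaussian release, which Theorem 5 uses.

## B. Proofs from Section 4

If $S<\Lambda^{C_1}$, the zero output satisfies Theorems 2 and 5. So assume $\Lambda^{C_1}\le S\le n$.

We use Bernstein's inequality in two forms, each with failure probability $O(e^{-\Lambda})$.

- A sum of independent terms bounded by $c$, with total variance $v$, deviates from its mean by $O(\sqrt{v\Lambda}+c\Lambda)$. We apply this entrywise to vectors and matrices.
- If the terms are also nonnegative, the sum is $O(\text{mean}+c\Lambda)$.

There are polynomially many bad events below, each of probability $e^{-\Omega(\Lambda)}$. For large $C_0$, their total probability is at most $1/n$.

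Replace $\xi_{ij}$ by $\xi_{ij}\mathbf 1\{|\xi_{ij}|\le\Lambda/2\}$. With high probability this changes nothing. Now $|x_{ij}|\le\Lambda$, and given the factors, $\mathbb Ex_{ij}=p_jM_{ij}$ and $\mathbb Ex_{ij}^2\lesssim p_j$. Bernstein's inequality also gives
$$\Sigma_t\succeq I/(2\kappa),\qquad\|\hat\Sigma_t-I\|=\tilde O(n^{-1/2})\le1/2.\tag{3}$$

### B.1 The Safeguards Are Inactive

In Relay mode, $a_j\le2\varepsilon^2$. In Publish mode, $a_j\le2/(np_f)\le2\varepsilon/\sqrt B$. In both modes, $a_j\le2$ and $a_jnp_j=2s_j\le2$. Hence, with high probability,
$$\max_ja_jn_j\lesssim\Lambda,\qquad\sum_{j\in I_t}p_ja_jn_j\lesssim S_t.\tag{4}$$

**Relay mode.** For $i\ne l$, the sum $\sum_{j\in I_t}a_j\omega_{ij}\omega_{lj}$ has mean $S_t/N$, which is at most $2\varepsilon^2$ by Assumption 3. Its terms are at most $2\varepsilon^2$. So the sum is $O(\varepsilon^2\Lambda)$, and $|G^t_{il}|\lesssim\Lambda^4\varepsilon^2/L$. This is below $b$.

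Next, condition on the users other than $l$ and apply (4):
$$\sum_i|G^t_{il}|\le\frac{\Lambda^2}{S_t}\sum_{j\in I_t}\omega_{lj}\,a_j(n_j-\omega_{lj})\lesssim\frac{\Lambda^2(S_t+\Lambda^2)}{S_t}\lesssim\Lambda^2.$$
Multiplying the two bounds gives $\sum_i(G^t_{il})^2\lesssim\Lambda^6\varepsilon^2/L$, which is below $\Delta^2$. So $\bar G^t=G^t$ and $h=0$, and the test passes with high probability. The noise in $y_i$ has entrywise variance $\tilde O(1/L)$.

**Publish mode.** Each user rates $O(S_t)$ items of $I_t$. So $\sum_{j\in I_t}a_j^2x_{lj}^2\lesssim\varepsilon^2\Lambda^2$, and no $q_l$ is clipped. The noise in $y_i$ has entrywise variance $O(\Lambda^8)S_t^{-2}\sum_{j\in I_t}x_{ij}^2=\tilde O(1/B)$.

We may therefore analyze the process with no test and no clipping inside the two procedures. In that process,
$$y_i=y_i^0+\zeta_i,\qquad y_i^0=\sum_lG^t_{il}z_l.$$
Given the factors, the $z_l$ entering round $t$ are independent of the observations in $I_t$. Given the factors, the data and the past, the matrix with rows $\zeta_i$ has i.i.d. centered Gaussian columns. Moreover, $\|\zeta_i\|=\tilde O(S^{-1/2})$ with high probability.

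### B.2 Proof of Lemma 3

Condition on the factors and on the $z_l$. For $j\in I_t$, let $W_j=a_j\sum_{l\in P_t}x_{lj}z_l$. Since $\|W_j\|\le\Lambda\Gamma a_jn_j$, (4) gives
$$\max_j\|W_j\|=\tilde O(1),\qquad\sum_{j\in I_t}p_j\|W_j\|^2=\tilde O(S).\tag{5}$$

Define
$$\hat C=\frac1{S_t}\sum_{j\in I_t}p_jv_jW_j^\top=\frac1{NS_t}\sum_{l\in P_t}\sum_{j\in I_t}s_jx_{lj}v_jz_l^\top.$$
The last sum has mean $C_t$. Its terms are independent and of size $\tilde O(1/(nS))$, and their total variance is $\tilde O(1/(nS))$. Therefore $\|\hat C-C_t\|=\tilde O((nS)^{-1/2})$.

For $i\in P_{t+1}$,
$$y_i^0-\hat C^\top u_i=\frac1{S_t}\sum_{j\in I_t}(x_{ij}-p_jM_{ij})W_j.$$
Given $W$, these terms are centered and independent over all pairs $(i,j)$. By (5) and Bernstein's inequality,
$$\|y_i^0-\hat C^\top u_i\|=\tilde O(S^{-1/2}),\qquad\Big\|\frac1N\sum_{i\in P_{t+1}}u_i(y_i^0-\hat C^\top u_i)^\top\Big\|=\tilde O((nS)^{-1/2}).$$
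This proves (a) for $i\in P_{t+1}$. It also proves (b), with $\Xi_t=\frac1N\sum_{i\in P_{t+1}}u_i\zeta_i^\top$.

For a sender $i$, repeat the argument with $z_i$ set to zero. This leaves $y_i^0$ unchanged, makes $W$ independent of her observations in $I_t$, and moves $C_t$ by $O(1/n)$. So (a) holds for all users.

For (c), note that $\|C_t\|\le2\mu^4$. Thus $\|y_i\|\le\Gamma'$ and $\bar y_i=y_i$. By (a) and (3),
$$Y_t=C_t+\tilde O(S^{-1/2}),\qquad\frac1N\sum_{i\in P_{t+1}}y_iy_i^\top=C_t^\top C_t+\tilde O(S^{-1/2}).$$
The noise in $H_t$ has norm $\tilde O(1/(\varepsilon n))=\tilde O(S^{-1/2})$, since $\varepsilon^2n\ge1$ and $S\le n$. The PSD projection at most doubles this error. Enlarging $\eta$ gives (c). ∎

### B.3 Proof of Lemma 4

Write $\Xi=KZ$, where $K$ is $r\times r$ and $Z$ is an $r\times\Lambda$ standard Gaussian matrix. Let $\Pi$ be an orthogonal projector of rank $r$ with $X\Pi=X$. Using $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$,
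$$\begin{aligned}(X+\Xi)(X+\Xi)^\top&=(X+\Xi\Pi)(X+\Xi\Pi)^\top+\Xi(I-\Pi)\Xi^\top\\&\succeq\tfrac12XX^\top+K\big[Z(I-\Pi)Z^\top-Z\Pi Z^\top\big]K^\top.\end{aligned}$$
The matrices in the bracket are $r\times r$ Wishart matrices with $\Lambda-r$ and $r$ degrees of freedom. With probability $1-e^{-\Omega(\Lambda)}$, the first is at least $(\Lambda/4)I$ and the second is at most $(\Lambda/4)I$. The bracket is then PSD. ∎

### B.4 Proof of Theorem 2

Choose $C_1$ so that $\eta\le\gamma^2$, and let $\tau_t=\sigma_r(Q_t)$.

With high probability, the initial vectors are not clipped. Before clipping, $Q_1$ has i.i.d. columns distributed as $\mathcal N(0,\hat\Sigma_1/(N\Lambda))$. So $\tau_1\ge1/(2\sqrt n)$ with high probability.

Suppose that $\tau_t\ge1/(2\sqrt n)$. By (3) and Lemma 3(b),
$$\sigma_r(\hat\Sigma_{t+1}C_t+F_t)\ge\frac{\tau_t}{4\kappa}-2\eta\tau_t\ge\frac{\tau_t}{8\kappa}.$$
Lemma 4 then gives $\sigma_r(Y_t)\ge\tau_t/(16\kappa)=4\gamma\tau_t$.

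By Lemma 3(c),
$$C_t^\top C_t\preceq H_t+\gamma^2I\preceq Y_t^\top Y_t+2\gamma^2I.$$
The left inequality and Lemma 3(a) give $\|(H_t+\gamma^2I)^{-1/2}y_i\|\le\mu+\eta/\gamma\le\Gamma$. So no $z_i$ is clipped, and $Q_{t+1}=Y_t(H_t+\gamma^2I)^{-1/2}$. The right inequality now gives
$$\tau_{t+1}^2\ge\frac{\sigma_r(Y_t)^2}{\sigma_r(Y_t)^2+2\gamma^2}\ge\min\Big\{\frac12,\,4\tau_t^2\Big\}.$$
By induction, $\tau_\Lambda\ge1/2$, and so $\sigma_r(C_\Lambda)\ge1/(4\kappa)$.

By Weyl's inequality, the $r$-th eigenvalue of $H_\Lambda$ is at least $1/(32\kappa^2)$. So $A=ED^{-1/2}$ satisfies $\|A\|\lesssim1$ and $A^\top H_\Lambda A=I$. It follows that $(C_\Lambda A)^\top(C_\Lambda A)$ is within $O(\eta)$ of $I$.

Thus the $r\times r$ matrix $(C_\Lambda A)^\top$ is within $O(\eta)$ of an orthogonal matrix $O$. Lemma 3(a) gives $\|A^\top y_i-Ou_i\|\lesssim\eta$, and the final clipping does not increase this error. The outputs are bounded, so the failure event adds $O(1/n)$ to the risk. ∎

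### B.5 Proof of Theorem 5

For items with $np_j\ge1$, let $\tilde v_j=(np_j)^{-1}\sum_lx_{lj}\hat u_l$. Given $v_j$, the vectors $x_{lj}u_l$ are i.i.d. with mean $p_jv_j$. Bernstein's inequality gives
$$(np_j)^{-1}\sum_lx_{lj}u_l=v_j+\tilde O\big((np_j)^{-1/2}\big).$$
Replacing each $Ou_l$ by $\hat u_l$ costs $O(\Lambda\eta\,n_j/(np_j))=\tilde O(\eta)$. Hence
$$\|\tilde v_j-Ov_j\|=\tilde O\big(\eta+(np_j)^{-1/2}\big).\tag{6}$$
In both parts, user $i$ takes the inner product of $\hat u_i$ with a noisy copy of $\tilde v_j$ and clips it to $[-\mu^2,\mu^2]$.

**(a)** If $\varepsilon np_j<1$, predict zero. Otherwise post $\tilde v_j$ with Gaussian noise of standard deviation $2\sigma\Lambda\mu/(np_j)$. Given the transcript, only the term of the changed user differs, so this is one more release covered by Appendix A. The error bound follows from (6) and Theorem 2.

**(b)** Put $G_{il}=x_{lj_i}/\sqrt{np_{j_i}}$ if $\varepsilon^2np_{j_i}\ge1$. Otherwise put $G_{il}=0$, and let user $i$ predict zero. Use $b=\varepsilon\Lambda$ and $\Delta=3\Lambda^2$, which satisfy (2). Run $\mathrm{Test}(G)$ at the start and $\mathrm{Relay}(G,\hat u)$ at the end. The argument of Appendix A gives privacy.

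No entry of $G$ exceeds $b$. Given $\omega$, the terms $\omega_{lj_i}\mathbf 1\{\varepsilon^2np_{j_i}\ge1\}/(np_{j_i})$ are independent over $i$ and at most $1$. Their total mean is at most $\sum_j\omega_{lj}/k$, which is $O(1)$ with high probability because $k\ge S\ge\Lambda$.

So $\sum_iG_{il}^2\lesssim\Lambda^3$, and the safeguards are inactive with high probability. User $i$ obtains
$$y_i/\sqrt{np_{j_i}}=\tilde v_{j_i}+\tilde O\big((\varepsilon^2np_{j_i})^{-1/2}\big),$$
and (6) completes the proof. ∎

## C. Proof of Theorem 6

### C.1 Tools

Let $J$ generate rotations in the first two coordinates of $\mathbb R^r$. Thus $J^\top=-J$, $\|J\|=1$ and $\|J\|_F^2=2$. Put
$$\psi_{lj}=\omega_{lj}\xi_{lj}\langle u_l,Jv_j\rangle.$$
Given $\omega$ and the factors, these variables are independent and centered, with variance at most $r^2\omega_{lj}$.

**Lemma 7.** *Assign a speed $\lambda_l$ to each $u_l$ and a speed $c_j$ to each $v_j$, where the speeds may depend on $\omega$. Let $u$ and $w$ be two specified factors whose speeds are always $1$ and $0$, respectively. Let $\hat y\in[-r,r]$ be any randomized function of the data. Put $e=(\hat y-\langle u,w\rangle)\langle Ju,w\rangle$ and $\alpha^2=\mathbb E(\hat y-\langle u,w\rangle)^2$. Then*
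$$2\le r\alpha+\mathbb E\Big[e\sum_{l,j}(c_j-\lambda_l)\psi_{lj}\Big].$$

*Proof.* Fix $\omega$, the ratings and $\hat y$. Consider the integral of $e$ times the likelihood, taken over the prior on the factors. Multiplying each factor by $\exp(t\cdot\text{speed}\cdot J)$ preserves the prior, so the integral does not depend on $t$.

At $t=0$, the derivative of $M_{lj}$ is $(c_j-\lambda_l)\langle u_l,Jv_j\rangle$. So the log-likelihood has derivative $\sum_{l,j}(c_j-\lambda_l)\psi_{lj}$. The derivative of $e$ is
$$-\langle Ju,w\rangle^2+(\hat y-\langle u,w\rangle)\langle J^2u,w\rangle,$$
whose expectation is at most $-2+r\alpha$. Differentiate the integral, which is over a compact set, and then integrate over the variables we fixed. ∎

Note that $|e|\le2r^2$ and $\mathbb Ee^2\le r^2\alpha^2$.

If $Z$ and $Z'$ are $(\varepsilon,\delta)$-close and bounded in absolute value by $\bar Z$, then
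$$\mathbb EZ\le\mathbb EZ'+2\varepsilon\,\mathbb E|Z'|+2\delta\bar Z.\tag{7}$$
Indeed, integrating tail probabilities gives $\mathbb EZ_+\le e^\varepsilon\mathbb EZ'_++\delta\bar Z$ and $\mathbb EZ_-\ge e^{-\varepsilon}\mathbb EZ'_--\delta\bar Z$. We always apply (7) conditionally on the factors and the data.

### C.2 Common Setup and Part (a)

Pair the users, and let $\pi(i)$ be the partner of $i$. We define a target $w_i$ and an estimate $\hat y_i$ for each risk.

- For $\mathcal R_{j_0}$, let $w_i=v_{j_0}$ and $\hat y_i=\mathrm{clip}(\hat M_{ij_0},r)$.
- For $\mathcal R$, clip the embeddings to norm $\sqrt r$, and let $w_i=u_{\pi(i)}$ and $\hat y_i=\langle\hat u_i,\hat u_{\pi(i)}\rangle$.

In both cases,
$$\alpha^2:=\frac1n\sum_i\mathbb E(\hat y_i-\langle u_i,w_i\rangle)^2\le4r\mathcal R_*.$$
Let $e_i$ be the variable $e$ of Lemma 7 for $(u_i,w_i,\hat y_i)$. Put $\bar\alpha=\alpha+1/n$, so that $\alpha^2+\delta\le\bar\alpha^2$ and $n\delta\le\bar\alpha$.

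Split the items into a head $\mathcal H$ and a tail $\mathcal T$. For $\mathcal R_{j_0}$ we always add $j_0$ to $\mathcal H$. Write
$$k_{\mathcal H}=\sum_{j\in\mathcal H}p_j,\qquad\nu=\sum_{j\in\mathcal T}p_j^2,\qquad\theta=\max_{j\in\mathcal T}p_j,$$
with $\theta=0$ if $\mathcal T$ is empty. Since $\varepsilon^2n\ge1$, we have $\nu\le L\le n$.

Apply Lemma 7 with speed $1$ for $u_i$, speed $0$ for the other users, and item speeds
$$c_{ij}=(\omega_{ij}-p_j)\mathbf 1\{j\in\mathcal T\}.$$
On a tail item that $i$ rated, $c_{ij}-1=-p_j$. So the part of the score with $l=i$ has second moment at most $r^2(k_{\mathcal H}+\sum_{\mathcal T}p_j^3)$. The part for each $l\ne i$ has second moment at most $r^2\nu$.

For (a), take $\mathcal H=\{j:np_j>1\}$. Then $k_{\mathcal H}+n\nu\le1+L_1$. The Cauchy–Schwarz inequality shows that each $\hat y_i$ has mean squared error $\gtrsim1/(1+L_1)$.

For the second claim, give speed $1$ to $v_j$ alone and take $(u,w)=(v_j,u_i)$. The score then has second moment at most $r^2np_j$. This proves (a).

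For (b) and (c), we use Cauchy–Schwarz only for $l\in\{i,\pi(i)\}$. Averaging over $i$ gives
$$2\le O\big(\alpha\sqrt{1+k_{\mathcal H}+\nu}\big)+\frac1n\sum_i\sum_{l\ne i,\pi(i)}\mathbb E\Big[e_i\sum_{j\in\mathcal T}c_{ij}\psi_{lj}\Big].\tag{8}$$
In both parts, $\mathcal H$ contains $[f]$. The maximality of $f$ then gives
$$(\varepsilon n\theta)^2\le B+1.\tag{9}$$

### C.3 Part (b): Joint Privacy

Take $\mathcal H=[f]\cup\{j:\varepsilon^2np_j>1\}$. Then $k_{\mathcal H}\le1+B+L$ and $\varepsilon^2n\nu\le L$. Let
$$K=\sum_{j\in\mathcal T}p_j\,c_{\cdot j}c_{\cdot j}^\top\in\mathbb R^{n\times n}.$$

**Lemma 8.** *There is $K_0\lesssim\nu+\theta(n\theta+\log n)\log n$ such that $\mathbb E(\|K\|-K_0)_+\lesssim n^{-3}$.*

*Proof.* We may assume $\theta>0$. Let $d=6n\theta+10\log n$. Write $K=K_1+K_2$, where $K_2$ collects the items with $n_j>d$.

The binomial tail bound gives $\Pr[n_j>d]\le(3np_j/d)^d\lesssim np_j2^{-d}$. Since $\|c_{\cdot j}\|^2\le n$, we get $\mathbb E\|K_2\|\lesssim n^2\nu2^{-d}\le n^{-3}$.

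The terms of $K_1$ are independent PSD matrices. Each has norm at most $\theta(n_j+np_j^2)\le2\theta d$, and $\mathbb EK_1\preceq\nu I$. The matrix Chernoff bound (Tropp, 2012) gives, for such a sum,
$$\Pr[\|K_1\|\ge y]\le n2^{-y/(2\theta d)}\quad\text{for }y\ge6\nu.$$
Integrate this from $K_0=6\nu+20\theta d\log n$. ∎

The last term of (8) equals $\sum_l\mathbb EZ_l$, where
$$Z_l=\sum_{j\in\mathcal T}g_j\psi_{lj},\qquad g_j=\frac1n\sum_{i\ne l,\pi(l)}e_ic_{ij}.$$
Given the factors and the data, $Z_l$ is a function of the outputs of users other than $l$.

Define $Z_l'$, $g'$ and $e'$ in the same way from a run in which record $l$ is emptied. Set $e_i'=0$ for $i\in\{l,\pi(l)\}$. By joint privacy, $Z_l$ and $Z_l'$ are conditionally $(\varepsilon,\delta)$-close. Both are bounded by
$$\bar Z_l=\frac{2r^2}n\sum_{i\ne l}\Big|\sum_jc_{ij}\psi_{lj}\Big|,\qquad\mathbb E\bar Z_l\lesssim\sqrt\nu.$$
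Applying (7) to each $e_i'^2$ also gives $\mathbb E\|e'\|^2\lesssim n\bar\alpha^2$.

Given the factors, $g'$ is independent of record $l$. So $\mathbb EZ_l'=0$. By Lemma 8 and the bound $\|e'\|^2\lesssim n$,
$$\mathbb EZ_l'^2\lesssim\mathbb E\sum_jp_jg_j'^2=\frac{\mathbb E[e'^\top Ke']}{n^2}\lesssim\frac{K_0\bar\alpha^2}n+\frac1{n^4}.$$
Now (7) gives
$$\sum_l\mathbb EZ_l\lesssim\bar\alpha\big(\sqrt{1+\varepsilon^2nK_0}+\sqrt\nu\big).$$

By (9), $\varepsilon^2nK_0\lesssim L+(1+B)\log^2n$. So (8) yields $\bar\alpha\gtrsim1/(\sqrt{1+B+L}\,\log n)$. Since $B+L\le2n$, the term $1/n$ in $\bar\alpha$ is negligible for large $n$. This proves (b).

### C.4 Part (c): Billboards

Take $\mathcal H=[f]$. Separate the tail items according to whether $\varepsilon^2np_j\le1$. Assumption 3 and (9) give
$$\nu\le\frac L{\varepsilon^2n}+\theta L\le1+\varepsilon n\theta\lesssim1+B.$$

Some $\hat y_i$ has mean squared error at most $\alpha^2$. Say $i=1$ and $\pi(1)=2$. As in Aliakbarpour et al. (2024), we make these users fresh. Compute $\beta$ with records 1 and 2 emptied, and let the two users decode it with their true records. By two applications of (7), the mean squared error of $\hat y_1$ remains $O(\bar\alpha^2)$.

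Apply (8) to this modified algorithm and to user 1 alone. Let $V=(v_j)_j$. Given $V$, the factors, records and coins of users 1 and 2 are independent of $\beta$ and the other users taken together. Therefore
$$2\le O\big(\bar\alpha\sqrt{1+B}\big)+\sum_{l\ge3}\mathbb EZ_l,\qquad Z_l=\sum_{j\in\mathcal T}g_j(V,\beta)\psi_{lj},$$
where $g_j(V,\beta)=\mathbb E[e_1c_{1j}\mid V,\beta]$.

Given $(V,\beta)$, the $c_{1j}$ are independent and centered, with variance at most $p_j$. Bessel's inequality gives, for every value of $(V,\beta)$,
$$\sum_{j\in\mathcal T}g_j^2/p_j\le\varphi(V,\beta):=\mathbb E[e_1^2\mid V,\beta]\le4r^4.$$

Let $\beta'$ be the billboard with record $l$ also emptied, and define $Z_l'$ from $\beta'$. By Cauchy–Schwarz, $Z_l$ and $Z_l'$ are bounded by $2r^2(\sum_{\mathcal T}p_j\psi_{lj}^2)^{1/2}$, whose mean is $O(\sqrt\nu)$. Moreover, $\mathbb EZ_l'=0$ and
$$\mathbb EZ_l'^2\lesssim\mathbb E\sum_{j\in\mathcal T}p_jg_j(V,\beta')^2\le\theta^2\,\mathbb E\varphi(V,\beta')\lesssim\theta^2\bar\alpha^2.$$
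The last step applies (7) to $\varphi$.

By (7) and (9),
$$\sum_l\mathbb EZ_l\lesssim\bar\alpha(\varepsilon n\theta+\sqrt\nu)\lesssim\bar\alpha\sqrt{1+B}.$$
So $\bar\alpha\gtrsim(1+B)^{-1/2}$. Since $B\le n$, the term $1/n$ is again negligible. This proves (c).

### C.5 Part (d): Held-Out Ratings

Let $\alpha^2$ now denote the mean squared error on the held-out task, and put $p=k/m$. Say that user 1 has error at most $\alpha^2$. Compute $\beta$ with her record, including her query, emptied. Let $\hat y_j\in[-r,r]$ be her clipped answer when her query is $j$. By (7),
$$\frac1m\sum_j\mathbb E(\hat y_j-M_{1j})^2\lesssim\bar\alpha^2.$$

For each $j$, apply Lemma 7 with speed $1$ for $v_j$ alone and $(u,w)=(v_j,u_1)$. Call the resulting variable $e_j$. Average over $j$, and bound the term $l=1$ by Cauchy–Schwarz:
$$2\le O(\bar\alpha)+\sum_{l\ge2}\mathbb EZ_l,\qquad Z_l=\frac1m\sum_j\mathbb E[e_j\mid V,\beta]\,\psi_{lj}.$$

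Define $Z_l'$ by emptying record $l$, as in part (c). Both variables are bounded by $\frac{2r^2}m\sum_j|\psi_{lj}|$, whose mean is $O(1)$. Also $\mathbb EZ_l'=0$. Jensen's inequality and (7) give $\mathbb EZ_l'^2\lesssim p\bar\alpha^2/m$.

By (7), we obtain $1\lesssim\bar\alpha\,(1+\varepsilon n\sqrt{p/m})$. The term $1/n$ in $\bar\alpha$ contributes at most $1/n+m^{-1/2}$ to the right side, which is negligible for large $n$ and $m$. Hence $\alpha^2\gtrsim\min\{1,m/(\varepsilon^2n^2p)\}$, which is (d). ∎
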